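\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Volumes, Kernels and Optimal Rescaled Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Perceptron, Winnow and cutting-plane methods are each optimal on some data and far from optimal on other data. We give one deterministic, polynomial-time rescaled Perceptron that is optimal on \emph{every} data domain, without being told the domain. It works in any RKHS and in any $\ell_q$ sum of $N$ of them, $1\le q\le\infty$.

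We also identify the optimal number of mistakes at margin $\rho$. It is the largest log-volume, in units of $\rho$, of the unit ball of functions evaluated at finitely many points. For fixed $1<q<\infty$ the upper and lower bounds agree up to constant factors in the count and in the margin. For arbitrary $q$ the factor in the margin is $O(\log N)$, which is sharp at $q=1$. Consequently, efficient online learning of these classes costs no more than their statistical dimension, up to logarithms of the margin and of $N$. Primal-dual and smoothed versions give sparse certificates of non-separability and nearly optimal first-order methods for arbitrary Lipschitz and smoothness norms.
\end{abstract}

\section{Introduction}

Let $B$ be the unit ball of a normed space of functions on a domain $X$. We seek an $f\in B$ that satisfies inequalities
\begin{equation}\label{prim}
y_t\,(f(x_t)-b_t)>0,\qquad x_t\in X,\quad y_t\in\{\pm1\},\quad b_t\in\R,
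\end{equation}
revealed one at a time. A learner sees $(x_t,b_t)$, guesses $y_t$, and is charged for each mistake. The examples have \emph{margin} $\rho$ if some $f^*\in B$ makes every left side at least $\rho$. Classification is the case $b_t=0$. With arbitrary $b_t$, this is convex feasibility with a separation oracle.

In a Reproducing Kernel Hilbert Space (RKHS) the Perceptron makes $O(1/\rho^2)$ mistakes. Over the $\ell_1$ ball in $\R^N$, Winnow makes $O(\log N/\rho^2)$. Rescaling and cutting-plane methods depend on $\log(1/\rho)$, but pay polynomially for the dimension. Ramdas and Pe\~na \cite{RP} asked whether rescaling, and its combination with smoothing, can be carried over to an RKHS, where a ball has no obvious volume. They also asked whether the dependence on margin and on dimension can be polylogarithmic simultaneously.

Behind both questions is a more basic one: what is the best possible rate for a given ball and domain, and can an efficient algorithm reach it? Our answer is in terms of
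\begin{equation}\label{V}
V_X(\gamma):=\sup_{k\ge0}\ \sup_{x_1,\dots,x_k\in X}\ \log\frac{\vol_k\{(f(x_1),\dots,f(x_k)):f\in B\}}{\gamma^k},
\end{equation}
where $k=0$ contributes $0$. Let $B$ be the ball of an $\ell_q$ sum of $N$ RKHSs. We prove that, in the worst case over examples from $X$ with margin $\rho$,
\[
\tfrac12V_X(21\rho)\ \le\ \text{mistakes of the best learner}\ \le\ \text{mistakes of Algorithm 1}\ \le\ C\,V_X\!\Big(\frac{\rho}{C\beta}\Big).
\]
Here $C$ is an absolute constant, $q^*=q/(q-1)$, and
\begin{equation}\label{beta}
\beta:=\min\{\max(q,q^*),\ \max(2,\log N)\}.
\end{equation}
The best learner may know $X$, randomize, and compute without limit. Algorithm 1 does none of these.

\subsection{Related Work}

The classical mistake bounds are in \cite{Nov,Lit}, and rescaled Perceptrons in $\R^d$ are in \cite{DV,PS}. Our potential descends from the inscribed ellipsoid and volumetric methods \cite{TKE,Vai}, with optimized constraint weights as in \cite{LS}. In Euclidean space, the Bayes point has a mistake bound in terms of the volume of the version space \cite{GNT}. The main difficulty here is $q\ne2$, where no single ellipsoid describes $B$.

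Optimal mistake bounds are characterized by Littlestone and sequential fat-shattering dimensions \cite{Lit,RST}. These are defined by trees of examples, and the associated learners need to know the domain and search it. Mirror descent is nearly universal for regret \cite{SST}, given a suitable regularizer. The ZigZag algorithm \cite{FRS} adapts regret to the empirical Rademacher complexity using Burkholder's functions \cite{Bur}, and our Lemma \ref{shapes} is in the same spirit. Linear regret is $\Omega(\sqrt T)$ even in one dimension, so these bounds do not give rates below $1/\rho^2$. Quantities like (\ref{V}) appear as lower bounds in vector balancing \cite{DNTT}.

Sridharan \cite{Sri} asked when first-order complexity is governed by the fat-shattering dimension. Guzm\'an \cite{Guz} posed the case of an $\ell_p$ ball with regularity measured in another $\ell_{p'}$ norm. We recall that 2026 preprints of Mart\'inez-Rubio, Guzm\'an and coauthors treat that case, using sequential dimensions and slowly moving centers in a level method. We have not consulted them, and claim no priority for that case or for that route to acceleration. Our domain $X$ is arbitrary.

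Two recent results concern other costs. An explicitly listed system can now be solved in strongly polynomial time, by a result of OpenAI (see \cite{LP}). With two-sided matrix-vector access, $\tilde O(\rho^{-2/3})$ products suffice \cite{KOS}. Neither bounds mistakes.

\subsection{Paper Outline}

Sec.~2 fixes the setting and estimates $V_X$. Sec.~3 gives two tools, from which Sec.~4 builds the algorithm. Sec.~5 proves its optimality, and Sec.~6 derives the primal-dual and smoothed versions. Sec.~7 discusses limitations and open problems.

\section{Margins and Volumes}

Let $\F_1,\dots,\F_N$ be the RKHSs of kernels $K_1,\dots,K_N$, and write $|\cdot|$ for Hilbert norms. Let $\F$ be their direct sum, or a finite-dimensional subspace of it given by a basis. For $f=(f_1,\dots,f_N)\in\F$, set
\[
f(x)=\sum_jf_j(x)=\ip f{\phi_x},\qquad \|f\|=\big\|(|f_1|,\dots,|f_N|)\big\|_q,\qquad B=\{f:\|f\|\le1\}.
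\]
We identify $x$ with $\phi_x\in\F$, and normalize so that $|f(x)|\le\|f\|$ for $x\in X$. For a list $I$ of points, the \emph{shadow} $B_I$ is the set of vectors $(f(x))_{x\in I}$ with $f\in B$.

\paragraph{Remark.} The case $N=1$ is the kernel Perceptron's setting, and $\F_j=\R$ with $q=1$ is Winnow's. The setting also covers multiple kernel learning and every symmetric polytope with $2N$ vertices ($q=1$) or $2N$ facets ($q=\infty$, with a subspace).

Let $\bar X$ be the convex hull of $X\cup-X$. Let $\fat_X(\gamma)$ be the largest $k$ for which the shadow on some $k$ points contains $[-\gamma,\gamma]^k$. By convexity, this is the largest number of points that admit all labelings with margin $\gamma$.

\begin{lemma}\label{vol}
\begin{enumerate}
\item[(a)] $V_{\bar X}=V_X$.
\item[(b)] If for all $k$ every shadow on $k$ points is covered by $e^H$ Euclidean balls of radius $\gamma\sqrt k/5$, then $V_X(\gamma)\le H$.
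\item[(c)] For $\gamma\le1$, we have $V_X(\gamma)\ge\fat_X(\gamma)\log2$ and $V_X(20\gamma)\le\fat_X(\gamma)\log(1/\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $x_1,\dots,x_{k-1}$. The volume of the shadow is the integral, over the first $k-1$ values, of the width in direction $x_k$ of the corresponding slice of $B$. It is therefore a seminorm in $x_k$. So we can replace points of $\bar X$ by points of $X$, one at a time, without losing volume.

(b) The Euclidean unit ball has volume $\omega_k\le(2\pi e/k)^{k/2}\le(5/\sqrt k)^k$.

(c) The first claim is immediate. For the second we use Vershynin's theorem \cite{Ver}: a convex body $Q$ with $\vol(Q/10)\ge1$ has a coordinate projection containing at least $\vol(Q/10)$ unit cells of the integer lattice. Take $Q=B_I/(2\gamma)$, and let the projection have dimension $m$. It is symmetric and convex, so it contains a centered unit cube, and $m\le\fat_X(\gamma)$. By our normalization it contains at most $\gamma^{-m}$ cells.
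\end{proof}

\paragraph{Example (one kernel).} A shadow is an ellipsoid of volume $\omega_k\det[K(x_i,x_j)]^{1/2}\le\omega_k$. Hence $V_X(\gamma)\le\pi/\gamma^2$, the Perceptron's rate. Part (b) and known covering numbers give much more on $[0,1]^d$. For a Sobolev kernel of order $s>d/2$, $V_X(\gamma)=O(\gamma^{-d/s})$ \cite{BS}. For a Gaussian kernel, $V_X(\gamma)=O(\log^{d+1}(1/\gamma))$ \cite{Zhou}.

\paragraph{Example (Winnow).} Take the $\ell_1$ ball in $\R^N$. If the $N$ features are Boolean and form a class of VC dimension $v$, then $V_X(\gamma)=O_v(\gamma^{-2v/(v+1)})$ by \cite[Sec.~2.6]{VW}. Suppose instead that every $x$ is within $\eta\le1$ in $\ell_\infty$ of one $r$-dimensional subspace. Cover the two parts separately, using Maurey's sampling argument for the second. This gives
\[
V_X(\gamma)=O\big(r\log(2/\gamma)+(\eta/\gamma)^2\log 2N\big).
\]

\section{Shapes and Determinants}

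Throughout, $c=10^{-4}$, $\kappa=10^{-5}$ and $C=10^8$. Given an integer $T\ge1$, put $\lambda=\kappa T$.

We describe $B$ by a family of covariance operators, called shapes, each with its own convex regularizer. The first lemma says that shapes have shadows comparable to those of $B$. It also says that the convexity gap along a direction $h$ is either large, or pays for a shape that contains $h$.

\begin{lemma}[Shapes]\label{shapes}
For each $T$ there is an explicit family of shapes $u$. Each has a positive semidefinite operator $\Sigma_u$ on $\F$, a size $m_u\ge1$, and a convex function $R_u$ on $B$, such that:
\begin{enumerate}
\item[(i)] Some shape has $R_u\ge0$ on $B$, and every shape has $R_u\le\lambda(4-m_u/2)$ on $B$.
\item[(ii)] For every list $I$ of $k\le T$ points,
\[
\det[\ip x{\Sigma_ux'}]_{x,x'\in I}\le4\,(e^2\beta^2m_u/\kappa)^k\,\vol_k(B_I)^2.
\]
\item[(iii)] Let $f\pm h\in B$ and let $u$ be a shape. Either $R_u(f+h)+R_u(f-h)\ge2R_u(f)+2$, or some shape $v$ satisfies
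\[
\Sigma_v\succeq\Sigma_u,\qquad\Sigma_v\succeq h\otimes h,\qquad R_v(f+h)+R_v(f-h)\ge2R_u(f).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Given points $x_1,\dots,x_t$, weights $p\in\R_+^t$ and $\Sigma\succeq0$, let $P=\operatorname{diag}(p)$ and $\Gamma=[\ip{x_i}{\Sigma x_j}]$. Let $\sigma_i^2$ be the eigenvalues of $P^{1/2}\Gamma P^{1/2}$, with $\sigma_i\ge0$, and define
\[
D(p,\Sigma):=\sum_i\log(1+\sigma_i).
\]
We use $1+\sigma_i$ rather than the customary $1+\sigma_i^2$ in order to get part (d) below, which makes the algorithm efficient.

\begin{lemma}\label{det}
\begin{enumerate}
\item[(a)] $D$ is nondecreasing in $p$ and in $\Sigma$, and $z\mapsto D((p_ie^{z_i})_i,\Sigma)$ is convex.
\item[(b)] Suppose $\Sigma\succeq h\otimes h$. Let $\eta=\sum_{i\le t}p_ih(x_i)^2$ and $\theta=p_{t+1}h(x_{t+1})^2$. Adding the point $x_{t+1}$ with weight $p_{t+1}$ raises $D$ by at least $\log\frac{1+\sqrt{\eta+\theta}}{1+\sqrt\eta}$.
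\item[(c)] $2D(p,\Sigma)\le\kappa t+\log\det(\mathrm{Id}+P\Gamma/\kappa)$.
\item[(d)] $D$ is jointly concave in $(p,\Sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating in $\sigma$ verifies that $\log(1+\sigma)=\frac1\pi\int_0^\infty\log(1+\sigma^2/\tau^2)\frac{d\tau}{1+\tau^2}$. Hence
\begin{equation}\label{int}
D=\frac1\pi\int_0^\infty\log\det\Big(\mathrm{Id}+\frac{P\Gamma}{\tau^2}\Big)\frac{d\tau}{1+\tau^2},
\qquad
\det\Big(\mathrm{Id}+\frac{P\Gamma}{\tau^2}\Big)=\sum_{I\subseteq[t]}\det\Gamma_I\prod_{i\in I}\frac{p_i}{\tau^2},
\end{equation}
where the $\Gamma_I$ are the principal submatrices.

(a) Each integrand is monotone, and is a log-sum-exp function of $z$.

(b) Let $A=\mathrm{Id}+P^{1/2}\Gamma P^{1/2}/\tau^2$ on all $t+1$ points. The new point multiplies the determinant by the Schur complement $\min\{a^\top Aa:a_{t+1}=1\}$. This is monotone in $\Sigma$, and equals $(\tau^2+\eta+\theta)/(\tau^2+\eta)$ when $\Sigma=h\otimes h$. Now integrate.

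(c) By Cauchy--Schwarz, $(1+\sigma)^2\le(1+\kappa)(1+\sigma^2/\kappa)$.

(d) By continuity we may assume $P,\Gamma\succ0$. We claim that
\[
2D=\min_{Z\succ0}\ \log\det(\mathrm{Id}+Z^{1/2}PZ^{1/2})+\log\det(\mathrm{Id}+Z^{-1/2}\Gamma Z^{-1/2}),
\]
which is a minimum of concave functions. Choose an orthogonal $O$ that makes $OP^{1/2}\Gamma^{1/2}$ positive definite. Put $M=OP^{1/2}Z^{1/2}$ and $M'=Z^{-1/2}\Gamma^{1/2}$. Cauchy--Binet and Cauchy--Schwarz give
\[
e^{2D}=\det(\mathrm{Id}+MM')^2\le\det(\mathrm{Id}+MM^\top)\det(\mathrm{Id}+M'^\top M'),
\]
which is one inequality. When $ZPZ=\Gamma$, the matrices $Z^{1/2}PZ^{1/2}$ and $Z^{-1/2}\Gamma Z^{-1/2}$ coincide, and their square is similar to $P\Gamma$. This gives equality.
\end{proof}

\section{Rescaled Kernel Perceptron}

For a list $S$ of stored examples, define the slacks $s_i(f)=y_i(f(x_i)-b_i)$ and the potential
\begin{equation}\label{pot}
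\psi_S(f):=\sup_{p\ge0,\ u}\Phi_S(f;p,u),\qquad
\Phi_S(f;p,u):=D(p,\Sigma_u)-\sum_{i\in S}p_is_i(f)^2+R_u(f).
\end{equation}
The algorithm is given any lower bound $\rho_0\in(0,1]$ on the margin, which affects only the bound on its running time. Let
\[
W_S:=\{f\in B:s_i(f)\ge\rho_0/2\text{ for all }i\in S\},\qquad\Psi(S):=\inf_{f\in W_S}\psi_S(f).
\]

\begin{algorithm}[h]
\caption{Rescaled Kernel Perceptron (RKP)}
\begin{algorithmic}
\FOR{$T=1,2,4,\dots$}
\STATE Set $S:=\emptyset$ and take the shapes of Lemma \ref{shapes} for $T$
\WHILE{$|S|<T$}
\STATE Find $f\in W_S$ with $\psi_S(f)\le\Psi(S)+c$
\STATE Predict with $f$ until a mistake, meaning an example with $y(f(x)-b)\le0$
\STATE Append that example to $S$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.} For a single kernel (take $q=2$), every shape has $\Sigma_u=(4/\lambda)\mathrm{Id}$, and $\sup_uR_u(f)=2\lambda|f|^2$. The weights $p$ then do the rescaling, and everything is computed from the Gram matrix of the mistakes.

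\begin{lemma}[Lower Bound]\label{LB}
Throughout each phase, $\Psi(S)\ge c|S|$.
\end{lemma}
\begin{proof}
Lemma \ref{shapes}(i) gives $\Psi(\emptyset)\ge0$. Suppose the iterate $f_-$ errs on $(x,y,b)$, and let $S'$ be the enlarged list. Take any $f_+\in W_{S'}$ and write $f_\pm=f\pm h$, so that $f\in W_S$. We will show that
\begin{equation}\label{mid}
\psi_{S'}(f_+)+\psi_S(f_-)\ge2\Phi_S(f;p,u)+2c\qquad\text{for all }p,u.
\end{equation}
Taking the supremum and using $\psi_S(f_-)\le\Psi(S)+c$ then gives $\psi_{S'}(f_+)\ge\Psi(S)+c$, as required.

For $i\in S$, write $s_i(f_\pm)=(1\pm r_i)s_i(f)$, so that $|r_i|<1$. Define
\[
p_i^\pm:=p_ie^{\mp r_i},\qquad E:=\sum_{i\in S}p_ir_i^2s_i(f)^2=\sum_{i\in S}p_ih(x_i)^2.
\]
For $|r|\le1$ we have
\[
e^{-r}(1+r)^2+e^r(1-r)^2\le2-r^2/2.
\]
Indeed, the left side is $2-r^2$ plus higher even powers with positive coefficients, and its value at $r=1$ is $4/e<3/2$. This inequality and Lemma \ref{det}(a) give
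\begin{align}
\sum_{i\in S}\big(p_i^+s_i(f_+)^2+p_i^-s_i(f_-)^2\big)&\le2\sum_{i\in S}p_is_i(f)^2-E/2,\label{a}\\
D(p^+,\Sigma_u)+D(p^-,\Sigma_u)&\ge2D(p,\Sigma_u).\label{b}
\end{align}

\textbf{Case 1:} $E\ge4c$, or the first alternative of Lemma \ref{shapes}(iii) holds. At $f_\pm$ use the weights $p^\pm$ and the shape $u$, with weight zero on the new point. Then (\ref{mid}) follows from (\ref{a}), (\ref{b}) and the convexity of $R_u$.

\textbf{Case 2:} Otherwise, use the weights $p^\pm$ and the shape $v$ from Lemma \ref{shapes}(iii). With weight zero on the new point, the two values of $\Phi$ already sum to at least $2\Phi_S(f;p,u)$, because $\Sigma_v\succeq\Sigma_u$.

Since $f_-$ errs, $0<y(f_+(x)-b)\le2|h(x)|$. At $f_+$, give the new point the weight $1/(100\,h(x)^2)$. This adds at most $0.04$ to the penalty. Lemma \ref{det}(b) applies with $\theta=0.01$ and $\eta\le eE<4ec<0.033^2$, so $D$ rises by at least $\log(1.1/1.033)>0.06$. The net gain exceeds $2c$.
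\end{proof}

\begin{lemma}[Upper Bound]\label{UB}
Let $V=V_X(\rho/(C\beta))$. If $|S|\le T$, $f\in B$ and all $s_i(f)\ge\rho$, then
\[
\psi_S(f)\le V+1+cT/2.
\]
\end{lemma}
\begin{proof}
Fix $p$ and $u$, and put $\gamma=\rho/(C\beta)$. For $I\subseteq S$ of size $k$, we have $\vol_k(B_I)\le e^V\gamma^k$ and $(\kappa m_u)^k\le e^{\kappa m_uk}\le e^{\lambda m_u}$. So Lemma \ref{shapes}(ii) gives
\[
\kappa^{-k}\det\Gamma_I\le4e^{2V+\lambda m_u}\big(e^2\beta^2\gamma^2/\kappa^3\big)^k\le4e^{2V+\lambda m_u}\rho^{2k}.
\]
By the expansion in (\ref{int}), $\det(\mathrm{Id}+P\Gamma/\kappa)\le4e^{2V+\lambda m_u}\prod_i(1+\rho^2p_i)$. Lemma \ref{det}(c) then yields
\[
D(p,\Sigma_u)\le\lambda/2+\log2+V+\lambda m_u/2+\tfrac12\rho^2\sum_ip_i.
\]
The remaining terms of $\Phi_S$ total at most $-\rho^2\sum_ip_i+\lambda(4-m_u/2)$. Hence $\Phi_S\le V+\log2+4.5\kappa T$, and $4.5\kappa\le c/2$.
\end{proof}

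The two lemmas together limit the length of a phase.

\begin{theorem}\label{main}
On any sequence of examples from $X$ with margin $\rho\ge\rho_0$, RKP makes at most
\[
C\,V_X\big(\rho/(C\beta)\big)
\]
mistakes. Its hypotheses lie in $B$. Given kernel evaluations, each update takes a number of real operations polynomial in $N$, $\log(1/\rho_0)$ and the number of mistakes so far (and in the size of the basis, for a subspace).
\end{theorem}
\begin{proof}
If phase $T$ is completed, Lemmas \ref{LB} and \ref{UB} give $cT\le\psi_S(f^*)\le V+1+cT/2$, so $T\le2(V+1)/c$. If it is the last completed phase, there are fewer than $4T\le8(V+1)/c$ mistakes in total.

A mistake at $x$ means that the shadow on $x$ has length at least $\rho$. So if there is any mistake, then $V\ge\log C\ge1$ and $8(V+1)/c\le CV$. The running time is proved in Appendix B.
\end{proof}

\paragraph{Remark.} RKP never refers to $X$, so the bound also holds with $X$ replaced by the set of points actually seen.

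\section{Optimality on Every Domain}

A large shadow can be split many times, and each split costs the learner a guess.

\begin{theorem}\label{lower}
For every $X$ and $\rho>0$, every deterministic learner makes at least $V_X(21\rho)$ mistakes on some sequence (\ref{prim}) with margin $\rho$. Every randomized learner makes at least half as many in expectation.
\end{theorem}
\begin{proof}
Let $Q\subset\R^k$ be a convex body of volume at least $(21\rho)^k$. By subadditivity of differential entropy, some coordinate $a_i$ of a uniform point of $Q$ has entropy at least $\log(21\rho)$. Its density $g$ is log-concave, so its entropy is at most $1-\log\|g\|_\infty$ \cite{BM}. Thus $\|g\|_\infty\le e/(21\rho)$.

Let $b$ be the median of $a_i$. Each of the convex sets $Q\cap\{a_i\ge b+\rho\}$ and $Q\cap\{a_i\le b-\rho\}$ keeps a fraction at least $1/2-e/21>1/e$ of the volume.

Start from a shadow $Q=B_I$. Present $(x_i,b)$, choose the label, replace $Q$ by the corresponding piece, and repeat. This continues for more than $\log(\vol_k(B_I)/(21\rho)^k)$ rounds, and any point of the final piece comes from an $f^*\in B$ with margin $\rho$. Choose the labels to contradict a deterministic learner, or by fair coins against a randomized one.
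\end{proof}

So for fixed $1<q<\infty$, RKP is optimal within a constant factor whenever $V_X(\gamma/2)=O(V_X(\gamma))$.

The adversary above uses thresholds. With all $b_t=0$, a shattered set still forces $\fat_X(\rho)/2$ expected mistakes. Lemma \ref{vol}(c) shows that RKP nearly matches this bound too.

\begin{corollary}\label{fatcor}
For $\rho\le1$ and $\gamma=\rho/(20C\beta)$, RKP makes at most $C\fat_X(\gamma)\log(1/\gamma)$ mistakes.
\end{corollary}

In particular, RKP's mistake bound is polylogarithmic in both $N$ and $1/\rho$ whenever the statistical dimension at this scale is. The factor $\beta$ cannot be removed.

\begin{proposition}
For $q=1$, no learner satisfies the bound of Theorem \ref{main} with $\beta=o(\log N)$.
\end{proposition}
\begin{proof}
Let $N=2^T$ and $X=\{1,\dots,N\}$. Let feature $j$ be $+1$ if $x\ge j$ and $-1$ otherwise. Binary search with random labels forces $T/2$ expected mistakes at margin $1$.

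For $f\in B$ and $x_1<\dots<x_k$, we have $|f(x_1)|+\sum_i|f(x_{i+1})-f(x_i)|\le3$. So every shadow has volume at most $6^k/k!$, and $V_X(\gamma)\le6/\gamma$. The bound would therefore force $T/2\le6C^2\beta$.
\end{proof}

\section{Primal-Dual and Smoothed Algorithms}

RKP can serve as a cutting-plane method. Write $\|\cdot\|_*$ for the dual norm.

\begin{theorem}\label{pd}
Let $0<\epsilon\le1$ and $M=1+CV_X(\epsilon/(C\beta))$.
\begin{enumerate}
\item Given any labeled points in $X$, within $M$ updates we find a separator, or a probability vector $\pi$ on at most $M$ points with $\|\sum_i\pi_iy_i\phi_{x_i}\|_*\le2\epsilon$.
\item If $F$ is convex on $B$ with subgradients in $\bar X$, then $M$ first-order queries find an $\epsilon$-minimizer.
\end{enumerate}
\end{theorem}
\begin{proof}
Use $\rho_0=\epsilon$ in both parts.

(1) Feed RKP misclassified points. By minimax, the margin of the points fed so far is $\min_\pi\|\sum_i\pi_iy_i\phi_{x_i}\|_*$. After feeding each point, solve this problem to accuracy $\epsilon$, and stop if the value found is at most $2\epsilon$. As long as we continue, the points fed have margin $\epsilon$, so Theorem \ref{main} applies.

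(2) At the iterate $f$, with subgradient $g$, feed $(x,y,b)=(g,-1,\ip fg)$. This is a mistake, and its slack at a minimizer is at least $F(f)-\min_BF$. By Theorem \ref{main} and Lemma \ref{vol}(a), one of the first $M$ iterates is an $\epsilon$-minimizer. Return the best one.
\end{proof}

Now let $\|h\|_X=\sup_{x\in X}|h(x)|$. Up to scaling, every continuous seminorm on $\F$ has this form. Call a convex $F$ \emph{$L$-smooth} if $F(f)\le F_g(f)+\frac L2\|f-g\|_X^2$, where $F_g$ is its linearization at $g$. We are given a target value $\ell\ge\min_BF$. The next algorithm is an accelerated level method, in the style of \cite{Lan}, whose centers come from RKP.

\begin{algorithm}[h]
\caption{Smoothed Rescaled Kernel Perceptron, with radius $0<\gamma\le1$}
\begin{algorithmic}
\STATE Set $f_0:=0$, $k:=0$, and start RKP with $\rho_0=\gamma$
\LOOP
\STATE $z:=$ the current hypothesis of RKP, \ $\theta:=2/(k+2)$, \ $g:=(1-\theta)f_k+\theta z$
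\STATE Query $F$ at $g$, set $Q:=\{v\in B:F_g(v)\le\ell\}$, and do one of the following
\STATE (A) Find $v\in Q$ with $\|v-z\|_X\le2\gamma$; set $f_{k+1}:=(1-\theta)f_k+\theta v$ and $k:=k+1$
\STATE (B) Find $x\in\bar X$ with $v(x)-z(x)\ge\gamma$ for all $v\in Q$; feed $(x,+1,z(x))$ to RKP
\ENDLOOP
\end{algorithmic}
\end{algorithm}

By minimax, approximately minimizing $\|v-z\|_X$ over $Q$ makes (A) or (B) available. For finite $X$ this is an explicit convex program, and it needs no further query to $F$.

\begin{theorem}\label{smooth}
Algorithm 2 finds $f\in B$ with $F(f)\le\ell+\epsilon$ within
\[
1+C\,V_X\big(\gamma/(C\beta)\big)+8L\gamma^2/\epsilon\quad\text{queries.}
\]
\end{theorem}
\begin{proof}
A minimizer of $F$ lies in every $Q$. So the examples fed in steps (B) are mistakes with margin $\gamma$, and Theorem \ref{main} bounds their number.

In a step (A) we have $f_{k+1}-g=\theta(v-z)$, and hence
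\[
F(f_{k+1})\le F_g(f_{k+1})+2L\theta^2\gamma^2\le(1-\theta)F(f_k)+\theta\ell+2L\theta^2\gamma^2.
\]
Induction gives $F(f_k)-\ell\le8L\gamma^2/(k+2)$ for $k\ge1$.
\end{proof}

\paragraph{Example.} Given $n\ge2$ points with known margin $\rho$, take $F(f)=\mu\log\sum_ie^{-y_if(x_i)/\mu}$ with $\mu=\rho/(2\log n)$. Then $L=1/\mu$, we may take $\ell=-\rho/2$, and $F(f)<0$ implies that $f$ separates. The number of evaluations of this smoothed loss is
\[
O\Big(1+\min_{\gamma\le1}\Big\{V_X\big(\gamma/(C\beta)\big)+\frac{\gamma^2\log n}{\rho^2}\Big\}\Big).
\]
For a general kernel this is $O(\sqrt{\log n}/\rho)$, the rate of \cite{RP}. If $V_X(\gamma)=O(\gamma^{-\alpha})$, it improves to $O((\sqrt{\log n}/\rho)^{2\alpha/(2+\alpha)})$.

Theorems \ref{pd}(2) and \ref{smooth} are nearly optimal on every domain. The argument is the standard resisting oracle \cite{NY,GN}, run on a shattered set.

\begin{proposition}\label{resist}
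Let $3\le k\le\fat_X(\gamma)$. A deterministic method making fewer than $k$ queries has error at least $\gamma/2$ on some $F$ with subgradients in $\bar X$. It has error at least $L\gamma^2/(90k\log k)$ on some $L$-smooth $F$. Both hold with the error measured from a target $\ell$ announced in advance.
\end{proposition}
\begin{proof}
Let $r=1+1/\log k$, $\mu=\gamma/(6k)$, and let $M(a)$ be the maximum of $\ip\pi a-\frac\mu2\|\pi\|_r^2$ over probability vectors $\pi\in\R^k$. The function $\frac12\|\cdot\|_r^2$ is $1/(e^2\log k)$-strongly convex in $\ell_1$, so $M$ is $(e^2\log k/\mu)$-smooth in $\ell_\infty$. The partial derivatives of $\frac12\|\cdot\|_r^2$ lie in $[0,1]$ on the simplex. So entries of $a$ more than $\mu$ below the largest affect neither $M$ nor its gradient.

Count the output as the last query. At the $t$-th query $g_t$, let $x_t$ be the unused shattered point with the largest $|g_t(x)|$, and let $\xi_t\in\{\pm1\}$ be the sign of $g_t(x_t)$. Define $F(f)=M\big((\xi_tf(x_t)-2t\mu)_{t\le k}\big)$. At $g_t$, the later entries are at least $2\mu$ below entry $t$, so the answer does not depend on later choices.

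Every query has $F(g_t)\ge-3k\mu=-\gamma/2$, while $\min_BF\le\ell:=-\gamma$. For the smooth case, multiply $F$ and $\ell$ by $L\mu/(e^2\log k)$.
\end{proof}

To summarize the smooth case, let $\epsilon\le L/2$ and
\[
T^*=\inf_\gamma\{\fat_X(\gamma)+L\gamma^2/\epsilon\}.
\]
Apply Proposition \ref{resist} at $L\gamma^2/\epsilon=T^*/2$. Apply Lemma \ref{vol}(c) at $L\gamma^2/\epsilon=2T^*$, and Theorem \ref{smooth} with radius $\min(1,20C\beta\gamma)$; at radius $1$, step (A) is always available. For $T^*\ge2$, the deterministic query complexity then lies between $\Omega(T^*/\log T^*)$ and $O\big(T^*(\beta^2+\log(L/\epsilon))\big)$.

\section{Discussion}

The volume that governs rescaling in an RKHS is that of the shadows of its ball on the data. The same quantity is the right one for Winnow and for all $\ell_q$ sums, and one algorithm attains it everywhere.

Our results concern mistakes, queries and polynomial time. The constants are very large, and an update of RKP solves a convex program, which costs far more than a Perceptron step. It would be valuable to reach the same bound with a few Newton steps per mistake.

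The mistake analysis uses the norm only through Lemma \ref{shapes}. Explicit shapes for the trace and spectral norms would extend it to semidefinite feasibility, and we leave this open. Finally, our optimality is relative to a convex class. It does not settle attribute-efficient learning of decision lists, also raised in \cite{RP}, because the $\ell_1$ ball is much richer than the lists it contains.

\appendix

\section{Proof of Lemma \ref{shapes}}

We prove the lemma for $1<q<\infty$, with $\max(q,q^*)$ in place of $e\beta$ in (ii). This suffices for the following reason. If $\max(q,q^*)>\beta$, replace $q$ by the nearest point of $[\beta/(\beta-1),\beta]$. The norm changes by a factor at most $N^{1/\beta}\le e$. So a multiple $B'$ of the new ball satisfies $B\subseteq B'\subseteq eB$, and we use the shapes of $B'$.

\subsection*{The case $1<q\le2$}

A shape is a vector $u\in\R_+^N$. With the convention $0^0=1$, put
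\[
U=\sum_ju_j,\qquad m_u=\max(1,U),\qquad d_j(u)=\frac{2q^*}\lambda(q^*u_j)^{2/q-1},
\]
\[
R_u(f)=\lambda\sum_j\big(|f_j|^q+2|f_j|u_j^{1/q^*}-u_j\big).
\]
Let $\mathcal E_u=\{g\in\F:\sum_j|g_j|^2/d_j(u)\le1\}$, where $0/0=0$. Define $\Sigma_u$ by
\begin{equation}\label{sig}
\ip x{\Sigma_ux}=\sup_{g\in\mathcal E_u}\ip gx^2=\inf_{z\perp\F}\sum_jd_j(u)\,|x_j+z_j|^2.
\end{equation}
Here $x_j$ and $z_j$ denote components in $\F_j$. When $\F$ is the whole sum, $\Sigma_u$ just multiplies block $j$ by $d_j(u)$.

\textbf{(i)} Clearly $R_0\ge0$. On $B$, H\"older's inequality gives $R_u\le\lambda(1+2U^{1/q^*}-U)$. The bracket is at most $3$ if $U\le1$, and at most $1+2\sqrt U-U\le3-U/2$ otherwise.

\textbf{(ii)} By H\"older's inequality, every $g\in\mathcal E_u$ satisfies
\[
\|g\|^2\le(2q^*/\lambda)(q^*U)^{2/q-1}\le2q^{*2}m_u/\lambda.
\]
The shadow of $\mathcal E_u$ on $I$ has volume $\omega_k(\det\Gamma_I)^{1/2}$, and $\omega_k\ge(2/\sqrt k)^k$. Therefore
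\[
\det\Gamma_I\le\big(kq^{*2}m_u/(2\lambda)\big)^k\vol_k(B_I)^2,
\]
and $k/\lambda\le1/\kappa$.

\textbf{(iii)} Let $a_j^2=|f_j|^2+(q-1)|h_j|^2$ and $\delta_j=a_j^q-|f_j|^q$. The two-point inequality \cite{Bon} states, for real numbers, that
\[
\tfrac12\big(|f_j+h_j|^q+|f_j-h_j|^q\big)\ge a_j^q.
\]
It extends to Hilbert space: for fixed norms the left side is even and concave in $\ip{f_j}{h_j}$, so it is smallest for collinear vectors. Hence, for every shape $v$,
\begin{equation}\label{gap}
\tfrac12\big(R_v(f+h)+R_v(f-h)\big)\ge R_v(f)+\lambda\sum_j\delta_j.
\end{equation}
If $\lambda\sum_j\delta_j\ge1$, the first alternative holds. Otherwise take
\[
v_j=\max\big(u_j,\ |f_j|^q/q^*\big)+\delta_j/q^*.
\]
Since $v\ge u$, we have $\Sigma_v\succeq\Sigma_u$.

The function $t\mapsto2|f_j|t^{1/q^*}-t$ has derivative at least $-1$ everywhere. For $t\le|f_j|^q/q^*$, its derivative is at least $2(q^*)^{-1/q^*}-1>0$. So $R_v(f)\ge R_u(f)-\lambda\sum_j\delta_j$, and (\ref{gap}) gives the required inequality for $R_v$.

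Finally, concavity of $t^{q/2}$ gives, whenever $a_j>0$,
\[
\delta_j\ge\tfrac q2(q-1)|h_j|^2a_j^{q-2}\ge|h_j|^2a_j^{q-2}/(2q^*).
\]
Since $q^*v_j\ge a_j^q$, we get $|h_j|^2/d_j(v)\le\lambda\delta_j$. Thus $h\in\mathcal E_v$, and so $\Sigma_v\succeq h\otimes h$.

\subsection*{The case $2<q<\infty$}

Let $r=q/2$. A shape is a pair $u=(\Sigma,w)$, where $\Sigma\succeq0$ has finite rank on $\F$, $w\in\R_+^N$, and the diagonal blocks satisfy $\tr\Sigma_{jj}\le rw_j$. Put
\[
\Sigma_u=\Sigma,\qquad U=\|w\|_r,\qquad m_u=\max(1,U),\qquad R_u(f)=\lambda\sum_j\big(|f_j|^2w_j^{r-1}-w_j^r\big).
\]

\textbf{(i)} The zero shape has $R_u=0$. On $B$, H\"older's inequality gives $R_u\le\lambda U^{r-1}(1-U)$. This is at most $\lambda$ if $U\le1$, and at most $\lambda(1-U)$ otherwise.

\textbf{(ii)} Let $g$ be a centered Gaussian with covariance $\Sigma$. Minkowski's inequality gives $\mathbb E|g_j|^q\le(q\tr\Sigma_{jj})^r$, so $\mathbb E\|g\|^q\le(q^2m_u/2)^r$. By Markov's inequality, $g\in q\sqrt{m_u}\,B$ with probability at least $1/2$. If $\det\Gamma_I>0$, the vector $(g(x))_{x\in I}$ has density at most $(\det\Gamma_I)^{-1/2}$. Hence
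\[
(\det\Gamma_I)^{1/2}\le2(q\sqrt{m_u})^k\vol_k(B_I).
\]

\textbf{(iii)} The second alternative always holds, with $v=(\Sigma+h\otimes h,w')$ and $w_j'=w_j+|h_j|^2/r$. Indeed, convexity gives $w_j'^{\,r}-w_j^r\le|h_j|^2w_j'^{\,r-1}$, so
\[
\tfrac12\big(R_v(f+h)+R_v(f-h)\big)=\lambda\sum_j\big((|f_j|^2+|h_j|^2)w_j'^{\,r-1}-w_j'^{\,r}\big)\ge R_u(f).\qquad\qed
\]

\section{Running Time of RKP}

We work with real arithmetic and elementary functions. Here $q$ is the exponent used in Appendix A. We check that each update is a polynomial-size convex program, to be solved to the constant accuracy $c$.

\paragraph{Dimension.} Suppose $\F$ is the whole sum. Project each $f_j$ onto the span of the $K_j(x_i,\cdot)$, $i\in S$. This preserves the slacks and increases neither $\|f\|$ nor any $R_u(f)$. For $q>2$, compressing $\Sigma$ to these spans preserves $\Gamma$ and the trace constraints. So we may work in dimension at most $NT$. If $\F$ is given by a basis, we use that basis.

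\paragraph{The outer problem is convex.} Substitute $p_i=\tilde p_i/s_i(f)^2$ in (\ref{pot}). The penalty becomes $\sum_i\tilde p_i$. For fixed $\tilde p$ and $u$, the term $D$ is convex in $f$, by Lemma \ref{det}(a) and the convexity of $-2\log s_i(f)$. Thus $\psi_S$ is a supremum of convex functions on $W_S$.

\paragraph{The inner problem is concave.} For $q\le2$, the function $R_u(f)$ is concave in $u$, and so is $\Sigma_u$ by (\ref{sig}). For $q>2$, the term $|f_j|^2w_j^{r-1}-w_j^r$ increases up to $w_j=(1-1/r)|f_j|^2$ and is concave from there on. Raising $w_j$ preserves feasibility, so we may restrict to that range. In both cases Lemma \ref{det}(a,d) shows that $\psi_S(f)$ is the value of a concave maximization over an explicit convex set.

\paragraph{Bounds.} Lemma \ref{shapes}(ii) with $k=1$ gives $\Gamma_{ii}=O(\beta^2m_u)$. So on $W_S$,
\[
\Phi_S(f;p,u)\le T\log\big(1+O(\beta\sqrt{m_u\|p\|_1})\big)+4\lambda-\lambda m_u/2-\rho_0^2\|p\|_1/4.
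\]
Since $\psi_S\ge0$, we may restrict $m_u$ and $\rho_0^2\|p\|_1$ to be at most a polynomial in $N$, $T$ and $\log(1/\rho_0)$. The value $\psi_S$ obeys such a bound as well. Moreover, $W_S\subseteq B$ contains $(1-\rho_0/4)f^*+(\rho_0/4)B$.

The ellipsoid method \cite[Ch.~4]{GLS} minimizes a bounded convex function, given approximate values, over a convex body given by a separation oracle. Its running time is polynomial in the dimension and in the logarithms of the function's range, the accuracy, and the inner and outer radii. Applying it to the inner and then the outer problem completes the proof of Theorem \ref{main}.

\end{document}
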